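\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A Short Geometric Proof of the Secant Condition for Diagonal Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit Arcak's theorem \cite{Arc05} that the matrix of a negative
feedback loop of $n\ge 2$ stable first-order blocks is diagonally
stable exactly when the secant condition holds. We first write the
matrix as $rS-I$, with $S^n=-I$, and sum over the powers of $S$ to
obtain a diagonal inner product that $S$ preserves. We then observe
that $S$ carries a vector to its negative in $n$ equal steps, so each
step turns by at least $\pi/n$. This proves sufficiency from the
Cauchy--Schwarz inequality, with no eigenvalues and no
diagonalization. A second sum over the powers of $S$ proves necessity.
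\end{abstract}

\subsection*{Main Result}

This note grew out of a comparison of two papers on the secant
condition. Sontag \cite{Son06} explains the constant $\pi/n$ by
adding angles around a feedback loop, but constructs no Lyapunov
function. Arcak \cite{Arc05} constructs one, but finds the constant
by computing a spectrum. We show that, in a suitable inner product,
adding angles proves Arcak's theorem directly.

\begin{theorem}[Arcak \cite{Arc05}] \label{main}
Let $n\ge 2$, let $\gamma_1,\dots,\gamma_n>0$, and let
\begin{equation}\label{A}
A=\begin{bmatrix}
-1 & & & -\gamma_1\\
\gamma_2 & -1 & & \\
 & \ddots & \ddots & \\
 & & \gamma_n & -1
\end{bmatrix},
\end{equation}
where the entries not shown are zero. A diagonal $D>0$ with
$DA+A^TD<0$ exists if and only if
\begin{equation}\label{secant}
\gamma_1\cdots\gamma_n<\sec(\pi/n)^n,
\end{equation}
the right-hand side being $+\infty$ when $n=2$. \hfill $\Box$
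\end{theorem}

The appendix contains the whole proof and relies on no cited result.
The proof of sufficiency in \cite{Arc05} (see also the journal paper
\cite{ArcSon06}) conjugates $A$ to a circulant or a skew-circulant
matrix, according to the parity of $n$. It then exhibits an
orthogonal eigenbasis in each case and finds the eigenvalue with
extreme real part. A form of this argument without the two cases
occurs in Pates's generalization of the secant criterion
\cite[proof of Theorem 1]{Pat23}, where Brouwer's theorem supplies a
diagonal scaling that makes the matrix normal. Even if one combines
the explicit scaling of \cite{Arc05} with the normality argument of
\cite{Pat23}, two steps remain: locating the whole spectrum, and
passing from the spectrum to a quadratic form by the spectral theorem
for normal matrices. Our proof removes both. In their place it uses
the triangle inequality for angles, which is one application of
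Cauchy--Schwarz. It also needs no change of coordinates, and the
entries of $D$ are never computed.
\smallskip

The idea of adding angles along a chain that ends at the negative of
its first vector is taken from \cite[Section 4]{Son06}. There the
vectors are the signals in the loop. Their angles differ from block
to block, and a product of cosines has to be bounded by Jensen's
inequality. Our contribution is to apply the idea to the orbit of a
single vector of $\mathbb{R}^n$ under an isometry. The angles are
then equal, so the convexity argument disappears, and the inner
product that measures them is itself the required $D$.
\smallskip

The other ingredients are classical. Summing over a finite group to
obtain an invariant inner product is the averaging device of
representation theory. Necessity comes from the eigenvalue behind the
instability result of Tyson and Othmer \cite{TysOth78}, which
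\cite{Arc05} quotes and we write out. When the $\gamma_j$ are equal,
the estimate (\ref{key}) below is a discrete Wirtinger inequality of
the type studied in \cite{FTT55}, and we claim no priority for an
angle proof of that special case. Diagonal stability of cyclic
matrices is also treated by Wimmer \cite{Wim09}; we have not had
access to that text, and the comparison above does not cover it.

\subsection*{The Weights in a Loop of Passive Systems}

The proof retains the constructive content of \cite{Arc05}. With
$r=(\gamma_1\cdots\gamma_n)^{1/n}$, it produces a matrix
$D={\rm diag}\{d_1,\dots,d_n\}>0$ such that
\begin{equation}\label{key}
x^TDAx\le \bigl(r\cos(\pi/n)-1\bigr)\,x^TDx
\qquad\mbox{for all } x\in\mathbb{R}^n.
\end{equation}
If the entries are wanted, the diagonal of the identity (\ref{inv}) in
the appendix gives $d_{j+1}\gamma_{j+1}^2=r^2d_j$ for $j<n$. Up to a
common positive factor, therefore,
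\begin{equation}\label{weights}
d_j=\frac{r^{2j}}{(\gamma_1\cdots\gamma_j)^2},\qquad j=1,\dots,n,
\end{equation}
and these are the weights of \cite{Arc05}.

Now take $n$ blocks with scalar inputs $u_j$, scalar outputs $y_j$ and
$C^1$ storage functions $V_j$ that obey
\begin{equation}\label{ofp}
\dot V_j\le -y_j^2+\gamma_ju_jy_j,\qquad \gamma_j>0,
\end{equation}
and close the loop by
\begin{equation}\label{loop}
u_1=-y_n,\qquad u_j=y_{j-1},\quad j=2,\dots,n.
\end{equation}
Weighted by $d_j$, the right-hand sides of (\ref{ofp}) add up to
$y^TDAy$. Thus (\ref{key}) yields \cite[Corollary 1]{Arc05} with its
constants displayed:

\begin{corollary}\label{lyap}
Suppose that $n\ge2$ blocks satisfy (\ref{ofp}) and (\ref{loop}), and
let $d_j$ be given by (\ref{weights}). Then $V=\sum_j d_jV_j$ obeys
$$
\dot V\le-\bigl(1-r\cos(\pi/n)\bigr)\sum_{j=1}^n d_jy_j^2,
$$
and the right-hand side is negative definite in $y$ when
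(\ref{secant}) holds. \hfill $\Box$
\end{corollary}

The Popov criterion and the cascade estimate of
\cite[Corollaries 2 and 3]{Arc05} use Theorem \ref{main} only through
its statement, so their derivations are unaffected.

\subsection*{APPENDIX: Proof of Theorem \ref{main}}

Put $r=(\gamma_1\cdots\gamma_n)^{1/n}$, so that (\ref{secant}) reads
$r\cos(\pi/n)<1$, and write $A=rS-I$. The matrix $S$ sends each
coordinate vector $e_j$ to a nonzero multiple of the next one,
cyclically. A full circuit collects every factor $\gamma_j/r$ once,
together with one minus sign. Hence
$$
S^n=-I.
$$

\noindent{\bf Sufficiency.} Let
$$
D=\sum_{k=0}^{n-1}(S^k)^TS^k.
$$
The columns of $S^k$ are nonzero multiples of distinct coordinate
vectors, so $D$ is diagonal and positive definite. Since
$(S^n)^TS^n=I$, raising $k$ by one does not change the sum:
\begin{equation}\label{inv}
S^TDS=D.
\end{equation}
Thus $S$ preserves lengths and angles in the inner product
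$\langle x,y\rangle=x^TDy$. For $x\ne0$, consecutive vectors in the
chain
$$
x,\ Sx,\ S^2x,\ \dots,\ S^nx=-x
$$
therefore all make the same angle $\varphi\in[0,\pi]$. The two ends
make the angle $\pi$, so $n\varphi\ge\pi$ by the triangle inequality
for angles. Consequently,
$$
x^TDAx=r\langle x,Sx\rangle-\langle x,x\rangle
=(r\cos\varphi-1)\langle x,x\rangle
\le\bigl(r\cos(\pi/n)-1\bigr)\langle x,x\rangle .
$$
This is (\ref{key}), and it gives $DA+A^TD<0$ when $r\cos(\pi/n)<1$.
\medskip

\noindent{\bf Necessity.} Let $\omega=e^{i\pi/n}$ and
$v=\sum_{k=0}^{n-1}(S/\omega)^ke_1$. The first entry of $v$ is $1$,
and $Sv=\omega v$ because $(S/\omega)^n=I$. So $Av=(r\omega-1)v$, and
any $D>0$ with $DA+A^TD<0$ satisfies
$$
0>v^*(DA+A^TD)v=2\bigl(r\cos(\pi/n)-1\bigr)\,v^*Dv .
$$
It follows that $r\cos(\pi/n)<1$. \hfill $\Box$
\bigskip

For completeness we recall the standard proof of the triangle
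inequality for angles. Let $a,b,c$ be unit vectors in a real inner
product space, with $\alpha=\angle(a,b)$ and $\beta=\angle(b,c)$ in
$[0,\pi]$. The vectors $a-(\cos\alpha)b$ and $c-(\cos\beta)b$ have
lengths $\sin\alpha$ and $\sin\beta$, and their inner product is
$\langle a,c\rangle-\cos\alpha\cos\beta$. Cauchy--Schwarz gives
$\langle a,c\rangle\ge\cos(\alpha+\beta)$. This means
$\angle(a,c)\le\alpha+\beta$ when $\alpha+\beta\le\pi$, and otherwise
there is nothing to prove.

\end{document}
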